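# On the Optimal Non-asymptotic Tail Bounds of Gaussian Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower tail bounds for chi-square-type variables are usually matched only up to constants in the exponent. We determine how far they can be improved. Let $X$ be a nonconstant polynomial of degree at most two in a finite-dimensional Gaussian vector, and let $x\ge\mathbb EX$ satisfy $\mathbb P(X\ge x)>0$. We prove that $\mathbb P(X\ge x)$ lies between the right and left tails of $\chi_1^2$ taken at the same Chernoff exponent. Both bounds are attained at every exponent, and only by affine images of $\chi^2_1$. The result extends to linear combinations of independent gamma variables, and hence to beta distributions. For quadratic forms, one further parameter determines the tail up to an explicit universal factor. Finally, we show that the Bayes error between two equally likely nondegenerate Gaussian distributions with Chernoff information $C$ lies between $1-\Phi(\sqrt{2C})$ and $\pi^{-1}\arcsin(e^{-C})$, and that both values are attained.

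## 1 Introduction

Quadratic forms in Gaussian variables arise throughout statistics, for example as test statistics, estimation errors and log-likelihood ratios. Their tails are most often controlled by the following inequality.

**Proposition 1 (Chernoff–Cramér bound [4]).** *Let $K_X(t)=\log\mathbb Ee^{tX}$ be finite near $0$, and let $I_X(x)=\sup_t\{tx-K_X(t)\}$. Then $\mathbb P(X\ge x)\le e^{-I_X(x)}$ for $x\ge\mathbb EX$.*

The inequalities of Laurent and Massart [11] and Birgé [2] come from estimating the *Chernoff exponent* $I_X(x)$. See [7, 13] for recent refinements of such upper bounds. Zhang and Zhou [18] supplied lower bounds of the same shape.

**Proposition 2 (Weighted chi-square tails [18, Theorem 6]).** *Let $X=\sum_iu_i(G_i^2-1)$ with $u_i\ge0$ and independent standard normal $G_i$. There are constants $c,C,\bar c>0$ such that*
$$
c\exp\Big\{-C\Big(\frac{x^2}{\|u\|_2^2}\wedge\frac{x}{\|u\|_\infty}\Big)\Big\}\le\mathbb P(X\ge x)\le\exp\Big\{-\bar c\Big(\frac{x^2}{\|u\|_2^2}\wedge\frac{x}{\|u\|_\infty}\Big)\Big\},\qquad\forall x\ge0.
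$$

They also treat gamma, noncentral chi-square and beta distributions, and left tails on restricted ranges. Because the constants in the exponents differ, the two sides can be exponentially far apart. It is natural to ask for the best possible reversal of Proposition 1 over these families.

More precise results are known in special settings. Zubkov and Serov [19] compared binomial tails with normal tails at the same Chernoff exponent, and Harremoës [8] proved such a comparison for a single gamma variable. These are the closest precedents for our formulation. Székely and Bakirov [16] found extremal tails of nonnegative quadratic forms with a given mean. Theodosopoulos [17] gave a general reversion of the Chernoff bound by tilting. Saddlepoint approximations [1, 5, 12] are routinely applied to quadratic forms [9], and [3] studies their limiting relative errors for ratios. To our knowledge, the optimal bounds at a given exponent were not known for weighted, noncentral or indefinite forms.

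This paper obtains these bounds by comparing harmonic measures along a path of steepest descent.

- In Section 2, we determine the smallest and largest tail probabilities of a Gaussian quadratic form at each Chernoff exponent, together with all extremal distributions. We also give bounds that match up to a universal factor outside the exponent.
- In Section 3, we specialize to weighted and noncentral chi-square distributions and to beta distributions. Both tails are covered throughout the interior of the support.
- In Section 4, we give optimal bounds on the risk of signal identification in a two-component Gaussian mixture, in terms of its Chernoff exponent.

Proofs are collected in Section 5.

## 2 Generic Bounds at a Given Chernoff Exponent

We write $G,G_1,G_2,\dots$ for independent standard normal variables, $\bar\Phi=1-\Phi$ for their tail function, and $\Gamma_a$ for a gamma variable with shape $a$ and unit scale. Minima and maxima are denoted by $\wedge$ and $\vee$. *Tilting by $t$* means reweighting the law of $X$ by $e^{tX-K_X(t)}$.

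A noncentral gamma variable with shape $\alpha>0$ and noncentrality $\delta\ge0$ has cumulant generating function $-\alpha\log(1-t)+\delta t/(1-t)$ for $t<1$. Let $\mathcal Q$ be the class of nonconstant variables
$$
X=c+\sigma G+\sum_{j=1}^k\lambda_jY_j,\qquad k\ge0,\ \sigma\ge0, \tag{1}
$$
where the summands are independent and $Y_j$ is noncentral gamma with parameters $(\alpha_j,\delta_j)$. The weights $\lambda_j$ are nonzero and distinct, since equal weights can be merged by adding their parameters. Define
$$
a(X)=\text{the shape attached to the largest positive weight},\qquad b(X)=a(-X),
$$
with $a(X)=\infty$ if no weight is positive.

By a *Gaussian quadratic form* we mean any nonconstant polynomial of degree at most two in a finite-dimensional Gaussian vector. Diagonalizing and completing squares puts it in the form (1), with each shape equal to half the multiplicity of an eigenvalue. Thus **every Gaussian quadratic form has $a(X),b(X)\ge1/2$.**

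For $I\ge0$, let $y_-\le a\le y_+$ be the positive solutions of $y-a-a\log(y/a)=I$, and put
$$
L_a(I)=\mathbb P(\Gamma_a\ge y_+),\qquad U_a(I)=\mathbb P(\Gamma_a\le y_-),\qquad L_\infty(I)=U_\infty(I)=\bar\Phi(\sqrt{2I}).
$$
These are the two tails of $\Gamma_a$ at Chernoff exponent $I$. For $a=1/2$, they are the two tails of $\chi^2_1$.

**Theorem 1 (Optimal upper and lower tail bounds).** *Suppose $X\in\mathcal Q$, $a(X)\ge a$ and $b(X)\ge b$, where $a,b\in(0,\infty]$. Suppose $x\ge\mathbb EX$ and $\mathbb P(X\ge x)>0$, and let $I=I_X(x)$. Then*
$$
L_a(I)\le\mathbb P(X\ge x)\le U_b(I). \tag{2}
$$
*The left inequality is an equality if and only if $X$ is distributed as an increasing affine function of $\Gamma_a$. The right one is an equality if and only if $X$ is distributed as an increasing affine function of $-\Gamma_b$. Here $\Gamma_\infty$ is read as $G$.*

Left tails follow by applying the theorem to $-X$. For quadratic forms, the extremal functions have simple estimates.

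**Corollary 1 (Reverse Chernoff–Cramér bound for quadratic forms).** *Let $X$ be a Gaussian quadratic form, and let $x,I$ be as in Theorem 1. Then*
$$
\frac{e^{-I}}{\sqrt{2\pi e}\,(1+\sqrt I+I)}\le L_{1/2}(I)\le\mathbb P(X\ge x)\le U_{1/2}(I)\le\mathbb P(\chi_1^2\le1)\,e^{-I}.
$$
*Neither $\sqrt{2\pi e}$ nor $\mathbb P(\chi_1^2\le1)=0.6826\ldots$ can be replaced by a smaller constant.*

**Remark 1 (Relation to earlier inequalities).** Taking $X=\pm\Gamma_a$ gives $L_a(I)\le\bar\Phi(\sqrt{2I})\le U_a(I)$, which is the gamma inequality of [8]. Taking $I=0$ shows that every Gaussian quadratic form exceeds its mean with probability at least $\mathbb P(\chi_1^2\ge1)=0.3173\ldots$. For central indefinite forms, a moment argument in [6] gives $3/100$.

The ratio $U_{1/2}(I)/L_{1/2}(I)$ is of order $1+I$, so the exponent alone cannot determine the tail up to a constant factor. One more number does.

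**Theorem 2 (Matching bounds up to a universal factor).** *In the setting of Theorem 1, suppose $a(X),b(X)\ge1/2$. Let $t\ge0$ solve $K_X'(t)=x$, and let $\kappa=t\sqrt{K_X''(t)}$. Then*
$$
\frac{e^{-I}}{2\pi(1+\kappa)}\le\mathbb P(X\ge x)\le\frac{5e^{-I}}{1+\kappa}.
$$

The expression $e^{-I}/(1+\kappa)$ is the familiar order of the saddlepoint approximation. Theorem 2 makes it uniform over all dimensions, eigenvalues and noncentralities. Its two constants are not claimed to be optimal.

## 3 Sharp Bounds for Particular Distributions

### 3.1 Weighted and Noncentral Chi-square Distributions

The next result covers the distributions of Theorems 6 and 7 in [18] simultaneously.

**Corollary 2 (Weighted noncentral $\chi^2$ tail bounds).** *Let $Y=\sum_{i=1}^nu_i(G_i+\mu_i)^2$ with $u_i>0$, and let $X=Y-\mathbb EY$. Let $m$ be the number of indices with $u_i=\|u\|_\infty$. Then*
$$
L_{m/2}(I_X(x))\le\mathbb P(X\ge x)\le\bar\Phi\big(\sqrt{2I_X(x)}\big),\qquad\forall x\ge0,
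$$
$$
\bar\Phi\big(\sqrt{2I_X(-x)}\big)\le\mathbb P(X\le-x)\le U_{m/2}(I_X(-x)),\qquad\forall\,0\le x<\mathbb EY.
$$
*In particular, for all $x\ge0$,*
$$
\mathbb P(X\ge x)\ge\frac{e^{-\Delta}}{\sqrt{2\pi e}\,(1+\sqrt\Delta+\Delta)},\qquad\Delta=\frac{x^2}{2\operatorname{Var}(X)}\wedge\frac{x}{2\|u\|_\infty}. \tag{3}
$$
*Neither factor $2$ in $\Delta$ can be increased.*

### 3.2 Beta Distribution

Theorem 8 of [18] assumes that both parameters are at least one, and its lower bound stays away from the ends of the support. Since Theorem 1 allows weights of both signs, neither restriction is needed.

**Corollary 3 (Beta tail bounds).** *Let $Z\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta>0$, and let $\mu=\alpha/(\alpha+\beta)$. For $\mu\le v<1$,*
$$
L_\alpha(I)\le\mathbb P(Z\ge v)\le U_\beta(I),\qquad I=\alpha\log\frac\mu v+\beta\log\frac{1-\mu}{1-v}.
$$
*The lower bound is asymptotically attained as $\beta\to\infty$ with $v=y/(\beta+y)$ and fixed $y\ge\alpha$. The upper bound is asymptotically attained as $\alpha\to\infty$ with $v=\alpha/(\alpha+y)$ and fixed $0<y\le\beta$.*

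The left tail follows from $1-Z\sim\mathrm{Beta}(\beta,\alpha)$.

## 4 Application: Signal Identification in Gaussian Mixtures

Suppose hidden labels $Z_1,\dots,Z_n$ are independent, each equal to $1$ with probability $\varepsilon\in(0,1)$ and to $0$ otherwise. Given the labels, we observe independent $Y_i\sim P_{Z_i}$, where $P_0,P_1$ have densities $p_0,p_1$. The least possible expected fraction of misidentified labels is
$$
R=\int\big((1-\varepsilon)p_0\wedge\varepsilon p_1\big).
$$
For Poisson components, [18, Theorem 13] bounds $R$ in three regimes of $\varepsilon$, with an unspecified constant in the exponent in the middle regime. For Gaussian components, we find the optimal bounds in that regime. Let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence, and define $g$ by
$$
e^{-g}=\min_{0\le t\le1}\int\big((1-\varepsilon)p_0\big)^{1-t}(\varepsilon p_1)^t .
$$

**Theorem 3 (Optimal bounds on the misidentification rate).** *Let $P_0\ne P_1$ be nondegenerate Gaussian distributions on $\mathbb R^d$, and let $\ell=\log\frac{1-\varepsilon}\varepsilon$.*

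- *If $-D(P_0\|P_1)<\ell<D(P_1\|P_0)$, then with $I_0=g+\log(1-\varepsilon)$ and $I_1=g+\log\varepsilon$,*
$$
(1-\varepsilon)\bar\Phi(\sqrt{2I_0})+\varepsilon\bar\Phi(\sqrt{2I_1})\le R\le\frac{1-\varepsilon}\pi\arcsin(e^{-I_0})+\frac\varepsilon\pi\arcsin(e^{-I_1}). \tag{4}
$$
*For every $\varepsilon$ and every $g>-\log(\varepsilon\wedge(1-\varepsilon))$, the lower bound is attained by a pair on $\mathbb R$ with equal variances. The upper bound is attained by a centered pair on $\mathbb R^2$.*
- *If $\ell\ge D(P_1\|P_0)$, then $0.317\,\varepsilon\le R\le\varepsilon$.*
- *If $\ell\le-D(P_0\|P_1)$, then $0.317(1-\varepsilon)\le R\le1-\varepsilon$.*

**Remark 2.** For $\varepsilon=1/2$, the first case always applies, and $I_0=I_1$ is the Chernoff information $C$. Then (4) becomes
$$
\bar\Phi(\sqrt{2C})\le R\le\frac1\pi\arcsin(e^{-C}).
$$
The upper bound sharpens the classical $R\le e^{-C}/2$. The lower bound says that, at a given Chernoff information, no Gaussian pair is easier to distinguish than a pure mean shift.

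## 5 Proofs of the Main Results

### 5.1 Technical Lemmas

Let $\mathbb H$ be the open upper half-plane. In this subsection $W\in\mathcal Q$ is centered, $K=K_W$, and $J\ni0$ is the open interval on which $K$ is finite. With principal logarithms,
$$
K(z)=\frac{\sigma^2z^2}2+\sum_j\Big\{-\alpha_j\log(1-\lambda_jz)-\alpha_j\lambda_jz+\frac{\delta_j\lambda_j^2z^2}{1-\lambda_jz}\Big\}
$$
is holomorphic on $\mathbb H$ and near $J$. The identity $-\log(1-w)-w=\int_0^1\frac{\tau w^2}{1-\tau w}\,d\tau$ gives
$$
K(z)=\frac{zN(z)}2,\qquad N(z)=\int\frac{z}{1-\lambda z}\,\nu(d\lambda). \tag{5}
$$
Here $\nu$ is a positive measure of mass $\operatorname{Var}(W)$, carried by the smallest interval containing $0$ and all the weights.

The curve $z(s)$ below is the path of steepest descent. Integration along such paths is classical; see [15] for quadratic forms. Kwaśnicki [10] studies this curve for a wider class of exponents, called Rogers functions. We prove the facts that we need.

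**Lemma 1 (The path of steepest descent).**

*(a) $K$ extends continuously from $\mathbb H$ to every real $v$ other than the points $1/\lambda_j$. At such $v$,*
$$
K(v)\ge0\ \text{ if }v\in J,\qquad\operatorname{Im}K(v)\ge\pi a(W)\ \text{ if }v>\sup J,\qquad\operatorname{Im}K(v)\le-\pi b(W)\ \text{ if }v<\inf J.
$$
*Moreover, $|K(z)|\to\infty$ as $z\in\mathbb H$ tends to $\infty$ or to some $1/\lambda_j$.*

*(b) $K(z)\notin[0,\infty)$ for $z\in\mathbb H$.*

*(c) For each $s>0$, there is exactly one $z(s)\in\mathbb H$ with $K(z(s))=-s$. The curve $z(s)$ is smooth and tends to $0$ as $s\downarrow0$.*

*(d) Let $w=1/z(s)$. There is a random variable $\Lambda$ with values in the support of $\nu$ such that*
$$
\mathbb E\Lambda=2\operatorname{Re}w,\qquad\operatorname{Var}(\Lambda)=\frac{\operatorname{Var}(W)}{2s}-|w|^2 .
$$
*In particular, $|z(s)|^2\ge2s/\operatorname{Var}(W)$.*

*Proof.* (a) Jensen's inequality gives $K\ge0$ on $J$. The boundary values satisfy
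$$
\operatorname{Im}K(v)=\pi\operatorname{sgn}(v)\sum_{j:\lambda_jv>1}\alpha_j.
$$
Each $1/\lambda_j$ is a pole or a logarithmic singularity. At infinity, for some real $m$,
$$
K(z)=\frac{\sigma^2z^2}2-mz-\Big(\sum_j\alpha_j\Big)\log|z|+O(1). \tag{6}
$$
These formulas prove (a).

(b) We have $\operatorname{Im}N(z)=\operatorname{Im}z\int|1-\lambda z|^{-2}\,d\nu>0$. Hence $zN(z)$ is nonzero and has argument in $(0,2\pi)$.

(c) Near $0$, write $K=\zeta^2/2$, where $\zeta$ is analytic, real on the real axis, and has $\zeta'(0)>0$. For small $s$, the point $\zeta^{-1}(i\sqrt{2s})\in\mathbb H$ is a solution, and it tends to $0$ with $s$.

The set of $s>0$ admitting a solution is open by the open mapping theorem. It is closed in $(0,\infty)$, because (a) prevents solutions from escaping to the boundary of $\mathbb H$. Thus it is all of $(0,\infty)$.

The solutions are the fixed points of $f=-2s/N$, a holomorphic self-map of $\mathbb H$. This map is not the identity, because $K$ is nonconstant. By the Schwarz lemma, it has at most one fixed point, and $f'\ne1$ there. Since $K+s=N(z-f)/2$, the solution is a simple zero. It therefore depends smoothly on $s$.

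(d) The equation $K(z(s))=-s$ reads $\int(w-\lambda)^{-1}d\nu=-2sw$. With $d\tilde\nu=|w-\lambda|^{-2}d\nu$, this is
$$
\int(\bar w-\lambda)\,d\tilde\nu=-2sw.
$$
The imaginary part shows that $\tilde\nu$ has mass $2s$. Let $\Lambda$ have law $\tilde\nu/(2s)$. The real part gives $\mathbb E\Lambda=2\operatorname{Re}w$. Finally,
$$
\frac{\operatorname{Var}(W)}{2s}=\mathbb E|w-\Lambda|^2=|w-2\operatorname{Re}w|^2+\operatorname{Var}(\Lambda)=|w|^2+\operatorname{Var}(\Lambda).\qquad\square
$$

For $z\in\mathbb H$ and $A\subset\mathbb R$, let
$$
\omega(z,A)=\int_A\frac{\operatorname{Im}z}{|z-v|^2}\,dv
$$
be the angle under which $A$ is seen from $z$. It is harmonic in $z$. It tends to $\pi$ at interior points of $A$, and to $0$ at real points outside $\bar A$. Also $\omega(z,\mathbb R)=\pi$ and $\omega(z,(-\infty,-t])=\arg(t+z)$.

**Lemma 2 (An integral representation).** *For all $t\ge0$,*
$$
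\mathbb E\big[e^{-tW}1_{\{W>0\}}\big]=\frac1\pi\int_0^\infty e^{-s}\,\omega\big(z(s),(-\infty,-t]\big)\,ds, \tag{7}
$$
$$
\mathbb E\big[e^{tW}1_{\{W<0\}}\big]=\frac1\pi\int_0^\infty e^{-s}\,\omega\big(z(s),[t,\infty)\big)\,ds. \tag{8}
$$

*Proof.* First suppose $\sigma>0$ and $t>0$. The characteristic function of $W$ is integrable. By Fourier inversion and Fubini's theorem, the left side of (7) equals
$$
\frac1{2\pi}\int_{\mathbb R}\frac{e^{K(i\eta)}}{t+i\eta}\,d\eta=\frac1\pi\operatorname{Im}\int_0^{i\infty}\frac{e^{K(z)}}{t+z}\,dz .
$$
Deform the contour so that it follows $z(s)$ for $0\le s\le S$, then the circular arc to $i|z(S)|$, and then the imaginary axis. By Lemma 1(d), $|z(S)|\to\infty$. By (6), $\arg z(S)\to\pi/2$, and $\operatorname{Re}K(z)\le-\sigma^2|z|^2/4$ on the last two pieces for large $S$. Their contributions therefore vanish as $S\to\infty$. We are left with
$$
\frac1\pi\int_0^\infty e^{-s}\,d\arg(t+z(s)),
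$$
and integration by parts gives (7).

If $\sigma=0$, apply this result to $W+\sigma'G$ with $G$ independent of $W$, and let $\sigma'\downarrow0$. Hurwitz's theorem and uniqueness in Lemma 1(c) show that the curves converge pointwise. Since $W$ has no atoms and the angles are bounded, both sides of (7) converge. Letting $t\downarrow0$ covers $t=0$. The curve of $-W$ is $-\overline{z(s)}$, so (8) follows from (7). $\square$

We compare $W$ with four *reference variables* $W_0$, whose associated objects carry the subscript $0$. Given $I\ge0$, let $\tau\ge0$ solve $K_0(-\tau)=I$. Let $F(I)$ be the probability of $\{W_0>0\}$ after tilting by $-\tau$.

| $W_0$ | $K_0(z)$ | $(a_0,b_0)$ | $F(I)$ |
|---|---|---|---|
| $G$ | $z^2/2$ | $(\infty,\infty)$ | $\bar\Phi(\sqrt{2I})$ |
| $\Gamma_a-a$ | $-a\log(1-z)-az$ | $(a,\infty)$ | $L_a(I)$ |
| $b-\Gamma_b$ | $-b\log(1+z)+bz$ | $(\infty,b)$ | $U_b(I)$ |
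| $(G_1^2-G_2^2)/2$ | $-\frac12\log(1-z^2)$ | $(\frac12,\frac12)$ | $\pi^{-1}\arcsin(e^{-I})$ |

To check the last column, note that the tilt turns $G$ into $G-\tau$, $\Gamma_a$ into $\Gamma_a/(1+\tau)$, and $\Gamma_b$ into $\Gamma_b/(1-\tau)$. In the last row, $1-\tau^2=e^{-2I}$ and
$$
F(I)=\mathbb P\Big(\frac{G_1^2}{1+\tau}>\frac{G_2^2}{1-\tau}\Big)=\frac2\pi\arctan\sqrt{\frac{1-\tau}{1+\tau}}=\frac1\pi\arccos\tau .
$$
In every row, (7) gives
$$
e^IF(I)=\mathbb E\big[e^{-\tau W_0}1_{\{W_0>0\}}\big]=\frac1\pi\int_0^\infty e^{-s}\,\omega\big(z_0(s),(-\infty,-\tau]\big)\,ds. \tag{9}
$$

Each $K_0$ maps $\mathbb H$ conformally onto
$$
V_0=\{w:-\pi b_0<\operatorname{Im}w<\pi a_0\}\setminus[0,\infty).
$$
Indeed, $\operatorname{Im}K_0'>0$ on the convex set $\mathbb H$, so $K_0$ is injective. The formulas and Lemma 1(b) show that its image is an open subset of $V_0$. All its boundary values are infinite or lie on $\partial V_0$, so the image is also closed in the connected set $V_0$.

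The signed root $v\mapsto\operatorname{sgn}(v)\sqrt{2K(v)}$ is an increasing bijection from $J$ to $\mathbb R$. For $v\in J$, let $v^*\in J_0$ be the point at which $K_0$ has the same signed root. The following lemma is the main step. It adapts the classical principle of domain extension for harmonic measure.

**Lemma 3 (Comparison of angles).** *Let $A\subset\mathbb R$ and $A_0\subset J_0$ be finite unions of closed intervals, possibly unbounded. Suppose every real $v\notin A$, other than the points $1/\lambda_j$, satisfies one of the following:*

1. *$v\in J$ and $v^*\notin A_0$;*
2. *$v\notin J$ and $K(v)\notin V_0$.*

*For $z\in\mathbb H$, put $h(z)=\omega(K_0^{-1}(K(z)),A_0)$ if $K(z)\in V_0$, and $h(z)=0$ otherwise. Then $h$ is subharmonic and $h\le\omega(\cdot,A)$. In particular,*
$$
\omega(z_0(s),A_0)\le\omega(z(s),A),\qquad\forall s>0 .
$$

*Proof.* Define $H$ on $\mathbb C\setminus[0,\infty)$ by $H=\omega(K_0^{-1}(\cdot),A_0)$ on $V_0$, and $H=0$ elsewhere.

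Suppose $w\in V_0$ tends to a point of one of the lines $\operatorname{Im}w=\pi a_0$ or $\operatorname{Im}w=-\pi b_0$. By Lemma 1(a), every limit point of $K_0^{-1}(w)$ is a finite real number outside $J_0$. It is thus outside the closed set $A_0$, and $H(w)\to0$. So $H$ is continuous, nonnegative, harmonic on $V_0$ and zero off $V_0$. Hence $H$ is subharmonic. By Lemma 1(b), $h=H\circ K$ is well defined and subharmonic on $\mathbb H$, with $0\le h\le\pi$.

We claim that $h(z)\to0$ as $z\to v$, for every real $v\notin A$ other than $0$ and the points $1/\lambda_j$.

In case 2, $K(v)$ is nonreal, and the claim follows from the continuity of $H$.

In case 1, $K(v)=K_0(v^*)$, and the derivatives $K'(v)$ and $K_0'(v^*)$ are nonzero and have the same sign. The local inverse of $K_0$ at $v^*$ therefore sends $K(z)$ into $\mathbb H$ when $z\in\mathbb H$ is near $v$. By injectivity, it agrees there with $K_0^{-1}$. Hence $K_0^{-1}(K(z))\to v^*\notin A_0$, which proves the claim.

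At interior points of $A$, we have $\omega(\cdot,A)\to\pi\ge h$. Thus the bounded subharmonic function $h-\omega(\cdot,A)$ has nonpositive upper limit at all but finitely many boundary points. By the extended maximum principle [14, Chapter 3], it is nonpositive on $\mathbb H$. Evaluating at $z(s)$ gives the last assertion, since $K_0^{-1}(-s)=z_0(s)$. $\square$

### 5.2 Proof of Theorem 1

As $t$ increases to the right end of the domain of $K_X$, the derivative $K_X'(t)$ tends to the right end of the support of $X$. So there is $t\ge0$ with $K_X'(t)=x$, and $I=tx-K_X(t)$.

Let $W$ have the law of $X-x$ after tilting by $t$. Tilting preserves the shapes, and replaces $\lambda_j$ and $\delta_j$ by $\lambda_j/(1-t\lambda_j)$ and $\delta_j/(1-t\lambda_j)$. The signs and the order of the weights do not change. Hence $W\in\mathcal Q$ is centered, $a(W)\ge a$, $b(W)\ge b$, and
$$
K(-t)=I,\qquad e^I\,\mathbb P(X\ge x)=\mathbb E\big[e^{-tW}1_{\{W>0\}}\big]. \tag{10}
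$$
For any reference variable, $(-t)^*=-\tau$, where $\tau$ is as in (9).

**Lower bound.** Take $W_0=\Gamma_a-a$, or $W_0=G$ if $a=\infty$. Apply Lemma 3 with $A=(-\infty,-t]$ and $A_0=(-\infty,-\tau]$. A point $v>-t$ in $J$ satisfies condition 1. A nonsingular point to the right of $J$ has $\operatorname{Im}K(v)\ge\pi a$, and so satisfies condition 2. If $a=\infty$, there are no such points. Therefore
$$
\arg(t+z(s))\ge\arg(\tau+z_0(s)),\qquad\forall s>0. \tag{11}
$$
Integrating against $e^{-s}ds/\pi$ and using (7), (9) and (10) gives $\mathbb P(X\ge x)\ge L_a(I)$.

**Upper bound.** Take $W_0=b-\Gamma_b$, or $W_0=G$ if $b=\infty$. Apply Lemma 3 with $A=[-t,\infty)$ and $A_0=[-\tau,\infty)$. Its hypotheses hold in the same way, since $\operatorname{Im}K(v)\le-\pi b$ to the left of $J$. Subtracting both angles from $\pi$ gives
$$
\arg(t+z(s))\le\arg(\tau+z_0(s)),\qquad\forall s>0. \tag{12}
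$$
Integration gives $\mathbb P(X\ge x)\le U_b(I)$.

**Equality.** The stated variables give equality by the definitions of $L_a$ and $U_b$. Conversely, suppose equality holds on one side of (2). By continuity, the corresponding inequality (11) or (12) is an equality for every $s$. The subharmonic function $h-\omega(\cdot,A)\le0$ then vanishes at an interior point, and hence vanishes identically.

In particular $h>0$, so $K(\mathbb H)\subset V_0$. The holomorphic functions $\tau+K_0^{-1}(K(z))$ and $t+z$ have the same argument, so their ratio is a constant $\gamma>0$. Letting $z\to0$ along $z(s)$ shows that $\tau=\gamma t$. Thus $K(z)=K_0(\gamma z)$, and $W$ is distributed as $\gamma W_0$. For the three reference variables used here, every tilt of $\gamma W_0$ is an increasing affine image of $W_0$. Undoing the tilt completes the proof. $\square$

### 5.3 Proof of Corollary 1

The middle inequalities are (2) with $a=b=1/2$. By (9),
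$$
e^IU_{1/2}(I)\le\mathbb P(\Gamma_{1/2}<1/2)=\mathbb P(\chi_1^2\le1),
$$
with equality at $I=0$.

Let $f$ be the $\chi_1^2$ density, and let $\eta\ge0$ solve $\eta-\frac12\log(1+2\eta)=I$. For $y\ge1$, we have $f(y)\ge e^{-(y-1)}/\sqrt{2\pi e}$. Hence (9), with $\tau=2\eta$, gives
$$
e^IL_{1/2}(I)=\int_1^\infty e^{-\eta(y-1)}f(y)\,dy\ge\frac1{\sqrt{2\pi e}\,(1+\eta)} .
$$
Since $1+2\sqrt I+2I\le e^{2\sqrt I}$, we have $\eta\le\sqrt I+I$. As $I\to\infty$, the integral is asymptotic to $f(1)/\eta\sim1/(\sqrt{2\pi e}\,I)$. This proves that the constant is optimal. $\square$

### 5.4 Proof of Theorem 2

Rescale the variable $W$ in (10) to have variance one, which replaces $t$ by $\kappa$. With $\theta(s)=\arg(\kappa+z(s))$, we have
$$
e^I\,\mathbb P(X\ge x)=\frac1\pi\int_0^\infty e^{-s}\theta(s)\,ds .
$$

**Lower bound.** Let $z_0(s)=\xi+i\psi$ be the curve of $\Gamma_{1/2}-1/2$, and let $\varphi=\arg z_0(s)$. Apply (11) and (12) to $W$ itself, with $t=\tau=0$ and $a=b=1/2$. They give $\varphi\le\arg z(s)\le\pi-\varphi$.

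The equation $K_0(z_0(s))=-s$ says that
$$
0<\psi<\pi,\qquad\xi=1-\psi\cot\psi,\qquad2s=\xi+\log\frac\psi{\sin\psi}\ge\xi .
$$
The function $(1-\psi\cot\psi)/\psi^2=\sum_{n\ge1}2/(\pi^2n^2-\psi^2)$ is positive and increasing, and is less than $1$ at $\psi=2$. So $\xi^2/\psi^2\le\xi$ when $\psi\le2$, while $\xi^2/\psi^2\le\xi^2/4$ when $\psi\ge2$. Consequently,
$$
\frac1{\sin^2\varphi}=1+\frac{\xi^2}{\psi^2}\le\Big(1+\frac\xi2\Big)^2\le(1+s)^2.
$$
Together with $|z(s)|\ge\sqrt{2s}$, this yields
$$
\frac1{\theta(s)}\le\frac1{\sin\theta(s)}\le\frac{\kappa+|z(s)|}{|z(s)|\sin\varphi}\le(1+s)\Big(1+\frac\kappa{\sqrt{2s}}\Big).
$$
The integral of the right side against $e^{-s}ds$ is $2+\frac32\sqrt{\pi/2}\,\kappa\le2(1+\kappa)$. Jensen's inequality now gives the lower bound.

**Upper bound.** Theorem 1 and Section 5.3 give $e^I\mathbb P(X\ge x)\le0.69$, so we may assume $\kappa>0$.

The largest positive weight $\lambda$ of $W$, if there is one, satisfies $\lambda^2/2\le\operatorname{Var}(W)=1$. Every weight exceeds $-1/\kappa$, because $-\kappa\in J$. Thus the variable $\Lambda$ of Lemma 1(d) takes values in $[-1/\kappa,\sqrt2]$.

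Let $w=1/z(s)$. Then $\theta=\arg\big((w+1/\kappa)/w\big)$ is the angle under which the segment $[-1/\kappa,0]$ is seen from $w$. Put
$$
d=\frac1{\kappa\sin(\theta\wedge\frac\pi2)}\ge\frac1\kappa .
$$
By the inscribed angle theorem, $w$ lies in a closed disc of diameter $d$ whose boundary passes through $0$ and $-1/\kappa$. Hence
$$
|w|\le d,\qquad0\le q:=\mathbb E\Lambda+\frac1\kappa=2\operatorname{Re}w+\frac1\kappa\le d.
$$
Since $\mathbb E[(\sqrt2-\Lambda)(\Lambda+1/\kappa)]\ge0$, we obtain
$$
\operatorname{Var}(\Lambda)\le\Big(\sqrt2+\frac1\kappa-q\Big)q\le\sqrt2\,d+\frac1{4\kappa^2}\le\sqrt2\,d+\frac{d^2}4 .
$$
Lemma 1(d) therefore gives $1/(2s)\le\frac54d^2+\sqrt2\,d$. This implies $1/d\le\sqrt{5s/2}+2\sqrt2\,s$. Using $\theta\le\pi\sin(\theta\wedge\frac\pi2)=\pi/(\kappa d)$, we conclude that
$$
\kappa\,e^I\,\mathbb P(X\ge x)\le\sqrt{5\pi/8}+2\sqrt2<4.24 .
$$
Adding the bound $0.69$ proves the theorem. $\square$

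### 5.5 Proofs of Corollaries 2 and 3

In Corollary 2, $a(X)=m/2$ and $b(X)=\infty$. The first two displays are Theorem 1 applied to $X$ and $-X$.

For $t\ge0$, representation (5) gives $K_X(t)\ge\operatorname{Var}(X)t^2/2$. Also $K_X(t)=\infty$ for $t\ge1/(2\|u\|_\infty)$. Thus $I_X(x)\le\Delta$, and (3) follows from Corollary 1. For optimality of the first factor $2$, take $X=\chi_n^2-n$ and $x=y\sqrt{2n}$, and let $n\to\infty$ and then $y\to\infty$. For the second, take $X=\chi_1^2-1$ and let $x\to\infty$.

In Corollary 3, write $Z=\Gamma_\alpha/(\Gamma_\alpha+\Gamma'_\beta)$ with independent gamma variables. Then $\{Z\ge v\}=\{X\ge0\}$, where $X=(1-v)\Gamma_\alpha-v\Gamma'_\beta$. This variable has $\mathbb EX\le0$, $a(X)=\alpha$ and $b(X)=\beta$. The supremum
$$
I_X(0)=\sup_t\{\alpha\log(1-(1-v)t)+\beta\log(1+vt)\}
$$
is attained at $t=(v-\mu)/(v(1-v))$ and equals the stated $I$. Theorem 1 gives the bounds.

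In the two limits, the law of large numbers shows that $\mathbb P(Z\ge v)$ tends to $\mathbb P(\Gamma_\alpha\ge y)$ and $\mathbb P(\Gamma_\beta\le y)$, respectively. The exponents tend to $y-\alpha-\alpha\log(y/\alpha)$ and $y-\beta-\beta\log(y/\beta)$. Continuity of $L_\alpha$ and $U_\beta$ finishes the proof. $\square$

### 5.6 Proof of Theorem 3

Let $X=\log\frac{\varepsilon p_1(Y)}{(1-\varepsilon)p_0(Y)}$. It is a Gaussian quadratic form under both $P_0$ and $P_1$. Its two means are
$$
\mathbb E_0X=-D(P_0\|P_1)-\ell,\qquad\mathbb E_1X=D(P_1\|P_0)-\ell.
$$
If $\mathbb E_1X\le0$, then Theorem 1 at $I=0$ gives
$$
\varepsilon\ge R\ge\varepsilon P_1(X\le0)\ge\varepsilon P_1(X\le\mathbb E_1X)\ge0.317\,\varepsilon.
$$
The case $\mathbb E_0X\ge0$ is symmetric.

Now suppose $\mathbb E_0X<0<\mathbb E_1X$, and compute $K_X$ under $P_0$. Since $K_X'(0)<0<K_X'(1)$, its minimizer $t$ lies in $(0,1)$, and $e^{-g}=(1-\varepsilon)e^{K_X(t)}$. Let $W$ have the law of $X$ tilted by $t$. Then $W$ is centered, $a(W),b(W)\ge1/2$, and
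$$
K(-t)=I_0,\qquad K(1-t)=I_1.
$$
Since $R=(1-\varepsilon)\mathbb E_0(1\wedge e^X)$, Lemma 2 gives
$$
e^gR=\mathbb E\big[e^{-tW}1_{\{W>0\}}+e^{(1-t)W}1_{\{W<0\}}\big]=\frac1\pi\int_0^\infty e^{-s}\,\omega\big(z(s),\mathbb R\setminus(-t,1-t)\big)\,ds. \tag{13}
$$

Let $W_0$ be $G$ or $(G_1^2-G_2^2)/2$. Choose $\tau_0,\tau_1>0$ with $K_0(-\tau_0)=I_0$ and $K_0(\tau_1)=I_1$. Both reference variables are symmetric, so (8) and (9) give
$$
\frac1\pi\int_0^\infty e^{-s}\,\omega\big(z_0(s),\mathbb R\setminus(-\tau_0,\tau_1)\big)\,ds=e^g\big\{(1-\varepsilon)F(I_0)+\varepsilon F(I_1)\big\}. \tag{14}
$$

- **Lower bound.** Use Lemma 3 with $W_0=G$, $A=\mathbb R\setminus(-t,1-t)$ and $A_0=\mathbb R\setminus(-\tau_0,\tau_1)$. Every $v\notin A$ satisfies condition 1. Hence (13) is at least (14).
- **Upper bound.** Use Lemma 3 with $W_0=(G_1^2-G_2^2)/2$, $A=[-t,1-t]$ and $A_0=[-\tau_0,\tau_1]$. Points of $J\setminus A$ satisfy condition 1. Nonsingular points outside $J$ have $|\operatorname{Im}K(v)|\ge\pi/2$ and satisfy condition 2. Passing to complements shows that (13) is at most (14).

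This proves (4).

For attainment, fix $\varepsilon$ and $g$ as stated, so that $I_0,I_1>0$. Regard either reference variable as a function on $\mathbb R$ or $\mathbb R^2$. Define $P_0$ and $P_1$ by the densities $e^{-\tau_0W_0-I_0}$ and $e^{\tau_1W_0-I_1}$ with respect to standard Gaussian measure. These are Gaussian pairs of the required types.

Since $I_0-I_1=\ell$, we have $X=(\tau_0+\tau_1)W_0$. The minimum of $K_X$ is $-I_0$ and is attained at $\tau_0/(\tau_0+\tau_1)\in(0,1)$, so the pair has the prescribed $g$. Its risk is
$$
(1-\varepsilon)P_0(W_0>0)+\varepsilon P_1(W_0<0)=(1-\varepsilon)F(I_0)+\varepsilon F(I_1).\qquad\square
$$
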